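# Predictive Heterogeneity: PAC Bounds and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Data sets often mix sub-populations that follow different prediction mechanisms. The *predictive heterogeneity* of Liu, Wu, Li and Cui measures the usable information gained by separating a population into $K$ environments. Their PAC bound for its empirical estimate involves the Rademacher complexity of all environment assignments, which we show does not vanish for atomless data. We prove a bound, under the same assumptions, that involves only the predictive family and whose confidence term is free of $K$. We then determine the minimax rate. For families of pseudo-dimension $d$ with log-loss bounded by $B$, the error from $n$ samples at confidence $1-\delta$ is of order $B\sqrt{(Kd\log K+\log(1/\delta))/n}$, and no estimator improves on this by more than a constant factor in the worst case. Finally, for classifiers of covering dimension $p>2$, we obtain the rate $\min(K,n)^{1/2-1/p}n^{-1/2}$. It is optimal up to one logarithm and also covers an unrestricted number of environments.

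## 1. Introduction

A model trained on pooled data can perform well on average and poorly on a sub-population in which the covariates relate differently to the target. Such sub-populations are rarely labelled, so one has to search for them. A search over partitions will find some structure in any finite sample, and a guarantee is needed before the result can be attributed to the population.

Liu et al. (2023a,b) formalized this search through the *predictive heterogeneity*, the largest increase in predictive $\mathcal V$-information (Xu et al., 2020) obtainable by conditioning on an environment variable. Their main guarantee is a PAC bound for the plug-in estimate. It has two terms, both linear in the number $K$ of environments. The first is the Rademacher complexity of a class that contains every assignment of points to environments. Since assignments can fit arbitrary signs, this term stays bounded away from zero on continuous data. The bound therefore leaves open even the consistency of the estimate.

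In this work we establish consistency and identify the optimal rate. A dual formula eliminates the assignments and gives a PAC bound that improves both terms of the earlier one. For families of pseudo-dimension $d$ it shows that order $B^2(Kd\log K+\log(1/\delta))/\varepsilon^2$ samples suffice for accuracy $\varepsilon$. Our main theorem proves that this many samples are also necessary for every estimator, including the factor $\log K$. The lower bound hides $K$ disjoint words of a random code in the data. We then show that for Lipschitz parametric families the error stops growing with $K$, so that the heterogeneity over all finite environment variables can be estimated as well.

## 2. Preliminaries on Predictive Heterogeneity

**Notations.** Let $Z=(X,Y)$ have law $P$ on a standard Borel space $\mathcal X\times\mathcal Y$, and let $P_n$ be the empirical law of $n$ independent copies. We write $\mu h=\int h\,d\mu$ and $[k]=\{1,\dots,k\}$. With independent uniform signs $\sigma_i$, the Rademacher complexity of a class $\mathcal F$ is
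$$\mathscr R_n(\mathcal F)=\mathbb E\sup_{h\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_ih(Z_i).$$
Inserting an absolute value can only increase it. Suprema are assumed measurable. The letters $c,C$ denote positive universal constants, and $C_p$ depends only on $p$.

A *predictive family* $\mathcal V$ (Xu et al., 2020) is a set of maps $f:\mathcal X\cup\{\emptyset\}\to\mathcal P(\mathcal Y)$ such that every distribution in the range of a member is also the value of a constant member. Its loss classes are
$$\mathcal L=\{(x,y)\mapsto-\log f[x](y):f\in\mathcal V\},\qquad \mathcal L_0=\{(x,y)\mapsto-\log f[\emptyset](y):f\in\mathcal V\}.$$
Thus $\mathcal L_0\subseteq\mathcal L$. Let $\bar{\mathcal L}_0$ be the convex hull of $\mathcal L_0$. As in Liu et al. (2023a), we assume throughout that $|\ell|\le B$ for all $\ell\in\mathcal L$.

**Definition 1 (Predictive Heterogeneity; Liu et al., 2023a).** For a finite measure $\mu$, let
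$$I(\mu)=\inf_{g\in\mathcal L_0}\mu g-\inf_{\ell\in\mathcal L}\mu\ell .$$
An *assignment* is a measurable map $q=(q_1,\dots,q_K)$ from $\mathcal X\times\mathcal Y$ to the probability simplex. Put
$$J_K(P)=\sup_q\sum_{k=1}^KI(q_kP),\qquad \mathcal H_K(P)=J_K(P)-J_1(P),\qquad \hat{\mathcal H}_K=\mathcal H_K(P_n),$$
where $q_kP$ is the measure with density $q_k$ relative to $P$. For $K=\infty$, set $J_\infty=\sup_{K<\infty}J_K$.

Here $q_k(x,y)$ is the conditional probability of the $k$-th environment. Empty environments may be allowed, since splitting an environment by an independent coin leaves the sum unchanged. In the notation of Liu et al., $\mathcal H_K$ is $\mathcal H^{\mathscr E_K}_{\mathcal V}(X\to Y)$, $\mathcal H_\infty$ is $\mathcal H^{\mathcal C}_{\mathcal V}(X\to Y)$, and $\hat{\mathcal H}_K$ is the empirical predictive heterogeneity. Since $\mathcal H_1=0$, we take $K\ge2$.

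Their PAC theorem (Liu et al., 2023a, Section 3.4) states that, with probability at least $1-\delta$,
$$|\hat{\mathcal H}_K-\mathcal H_K|\le4(K+1)\mathscr R_n(\mathcal G_{\mathcal V})+2(K+1)B\sqrt{\frac{2\log((2K+2)/\delta)}{n}},\tag{1}$$
where $\mathcal G_{\mathcal V}=\{-q_1\ell:\ell\in\mathcal L,\ q\text{ an assignment}\}$. It also asserts that $\mathscr R_n(\mathcal G_{\mathcal V})=O(n^{-1/2})$.

## 3. Estimating Predictive Heterogeneity

### 3.1 PAC Guarantees without Environment Assignments

We first observe that the rate asserted for $\mathscr R_n(\mathcal G_{\mathcal V})$ fails on continuous data.

**Proposition 2 (Complexity of Assignments).** We always have $\mathscr R_n(\mathcal G_{\mathcal V})\ge\mathscr R_n(\mathcal L)$. If $P$ has no atoms, then for every $n$,
$$\mathscr R_n(\mathcal G_{\mathcal V})\ge\tfrac12\sup_{\ell\in\mathcal L}P|\ell| .$$

For discrete $Y$ one has $0\le\mathcal H_K\le\inf_\ell P\ell$. With atomless covariates, the right side of (1) is thus at least $2(K+1)$ times the quantity being estimated. The remedy is to maximize over assignments before taking any uniform deviation. Define
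$$\Phi_K=\Big\{\max_{k\le K}(g_k-\ell_k):g_k\in\bar{\mathcal L}_0,\ \ell_k\in\mathcal L\Big\},\qquad\Phi_\infty=\bigcup_{K<\infty}\Phi_K .$$

**Proposition 3 (Dual Form).** For finite $K$ and every $P$,
$$J_K(P)=\sup_{\ell_1,\dots,\ell_K\in\mathcal L}\ \inf_{g_1,\dots,g_K\in\bar{\mathcal L}_0}P\max_{k\le K}(g_k-\ell_k).\tag{2}$$
Let $b=\sup_{\phi\in\Phi_1}\|\phi\|_\infty\le2B$. For each $K\le\infty$, with probability at least $1-\delta$,
$$|\hat{\mathcal H}_K-\mathcal H_K|\le2\mathscr R_n(\Phi_K)+2\mathscr R_n(\Phi_1)+2b\sqrt{2\log(2/\delta)/n}.\tag{3}$$

**Theorem 4 (PAC Bound).** For finite $K$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$|\hat{\mathcal H}_K-\mathcal H_K|\le2(K+1)\big[\mathscr R_n(\mathcal L)+\mathscr R_n(\mathcal L_0)\big]+4B\sqrt{2\log(2/\delta)/n}.$$

Appendix A proves these three statements. Since $\mathscr R_n(\mathcal L_0)\le\mathscr R_n(\mathcal L)\le\mathscr R_n(\mathcal G_{\mathcal V})$, Theorem 4 implies (1) term by term. It gives consistency whenever $\mathscr R_n(\mathcal L)\to0$.

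### 3.2 The Minimax Rate

The pseudo-dimension of a function class is the VC dimension of its subgraphs. We say that $\mathcal V$ has *pseudo-dimension at most $d$* if both $\mathcal L$ and $\bar{\mathcal L}_0$ do. The condition on $\bar{\mathcal L}_0$ is mild in the two tasks considered by Liu et al. In classification with $m$ labels, $\bar{\mathcal L}_0$ lies in a vector space of dimension $m$. In Gaussian regression it lies in the span of $1,y,y^2$. Its pseudo-dimension is then at most $m$ or $3$, respectively.

**Theorem 5 (Minimax Rate).** For $2\le K<\infty$, $d\ge1$ and $0<\delta\le1/8$, let
$$r_{n,\delta}=B\min\left\{1,\sqrt{\frac{Kd\log K+\log(1/\delta)}{n}}\right\}.$$

1. *Upper bound.* If $\mathcal V$ has pseudo-dimension at most $d$, then for every $P$,
$$\Pr\big(|\hat{\mathcal H}_K-\mathcal H_K(P)|>Cr_{n,\delta}\big)\le\delta.$$

2. *Lower bound.* Let $d\ge22$ and $B\ge1$. There is a finite predictive family with binary labels and pseudo-dimension at most $d$, depending only on $K,d,B$, such that for all $n$, all $\delta\le1/8$ and every estimator $T$,
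$$\sup_P\Pr\big(|T-\mathcal H_K(P)|>cr_{n,\delta}\big)>\delta.$$

3. *Sharpness of Theorem 4.* Suppose also that $d\ge K$ and $n\ge CKd\log K$. For the same family and every estimator $T$, there is a $P$ under which, with probability greater than $1/4$,
$$|T-\mathcal H_K(P)|>c\max\Big\{K\mathscr R_n(\mathcal L),\ B\sqrt{Kd\log K/n}\Big\}.$$

Appendix B contains the proof. Parts 1 and 2 show that the empirical predictive heterogeneity is minimax optimal up to a constant, jointly in $n,K,d,B$ and $\delta$. Part 3 shows that the factor $K$ in Theorem 4 is needed when the bound is expressed through $\mathscr R_n(\mathcal L)$. The second entry of the maximum ensures that the confidence term cannot absorb the error.

The lower bound compares two kinds of populations, each slightly enriched on $K$ disjoint sets. In the first kind, each set is recognized by a model in $\mathcal V$. In the second, the sets are random and no model recognizes them. We construct a family of pseudo-dimension at most $d$ with $K^{\Theta(d)}$ models for which the two kinds are indistinguishable until the sample carries order $d\log K$ nats of information about each set.

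### 3.3 An Unrestricted Number of Environments

The preceding bounds say nothing when $K\ge n$, and in particular nothing about $\mathcal H_\infty$. Continuity in the model parameters removes this restriction. Call a class *$(A,p)$-regular* if, for every $0<\varepsilon\le A$, it contains a supremum-norm $\varepsilon$-net with at most $(A/\varepsilon)^p$ elements. This holds for some $A$ when the losses are uniformly Lipschitz in a parameter ranging over a bounded subset of $\mathbb R^p$. Regularity for one exponent implies it for every larger exponent.

**Theorem 6 (Saturation in the Number of Environments).** Let $p>2$, $2\le K\le\infty$ and $N=\min(K,n)$.

1. *Upper bound.* If $|\mathcal Y|=m$ and $\mathcal L$ is $(A,p)$-regular, then with probability at least $1-\delta$,
$$|\hat{\mathcal H}_K-\mathcal H_K|\le C_pA\sqrt m\,\frac{N^{1/2-1/p}}{\sqrt n}+4A\sqrt{\frac{2\log(2/\delta)}n}.$$
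For arbitrary $\mathcal Y$, the same bound holds without $\sqrt m$ if $\Phi_1$ is $(A,p)$-regular.

2. *Lower bound.* Let $N\ge C$ and $B\ge A+1$. There is a predictive family with binary labels and $(A,p)$-regular loss class such that every estimator $T$ satisfies
$$\sup_P\Pr\left(|T-\mathcal H_K(P)|>\frac{cA}{\log N}\,\frac{N^{1/2-1/p}}{\sqrt n}\right)>\frac14 .$$

Appendix C contains the proof. For regular classifiers, the bound grows more slowly than $\sqrt K$ and levels off at order $n^{-1/p}$. The exponents of both $K$ and $n$ are optimal.

## 4. Related Work

Xu et al. (2020) proved a PAC bound for predictive $\mathcal V$-information, and Liu et al. (2023a,b) extended their argument to obtain (1). We know of no later improvement of (1) and no earlier minimax lower bound for predictive heterogeneity.

Bounding a plug-in value through its dual potentials is standard in statistical optimal transport. Proposition 3 and Theorem 6 follow that approach, in particular the low-complexity argument of Hundrieser et al. (2022). The scale-by-scale count in Appendix C adapts the method of Kolmogorov and Tikhomirov (1959). Complexity bounds for $K$-fold unions and maxima appear in Blumer et al. (1989), Maurer (2016), Foster and Rakhlin (2019), and Attias and Kontorovich (2021). Once (2) is available, Theorem 4 and the upper bound of Theorem 5 use standard calculations of this kind.

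Eisenstat and Angluin (2007) showed with random set systems that $K$-fold unions can have VC dimension of order $Kd\log K$, and their construction motivates ours. Kehne (2026) proved that finding a near-optimal cover by $K$ sets from a collection $\mathcal S$ can require order $K\log|\mathcal S|/\varepsilon^2$ samples when $|\mathcal S|=K^{1+\Omega(1)}$. Hardness of finding a solution does not imply hardness of estimating its value, which can be strictly easier (Jiao et al., 2017). For the related task of testing intersections of $K$ halfspaces in $\mathbb R^d$, Blais et al. (2021) obtain a lower bound of order $Kd/\log(Kd)$.

Our proof of Theorem 5 uses the idea of soft covering by a random code (Wyner, 1975; Han and Verdú, 1993), adapted to words constrained to be disjoint. The lower bound in Theorem 6 uses moment matching, following Lepski et al. (1999) and Cai and Low (2011).

## 5. Discussion on the Scope of the Bounds

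The lower bounds hold for constructed families, and a particular family may admit a faster rate. We have not determined the exact rate for $d<22$, and a factor $\log N$ remains in Theorem 6. If only $\mathcal L$ is known to have pseudo-dimension at most $d$, Theorem 4 still gives a complexity term of order $BK\sqrt{d/n}$. Like (1), all our results concern the global supremum that defines $\hat{\mathcal H}_K$. The optimization error of a numerical method must be added separately.

## 6. Conclusion

The empirical predictive heterogeneity is consistent even though the class of assignments does not converge uniformly. Its error is minimax optimal over families of a given pseudo-dimension, and for regular families it tends to zero with no restriction on the number of environments.

## Appendix A. Proofs of Propositions 2 and 3 and Theorem 4

**Proof of Proposition 2.** Taking $q_1\equiv1$ gives the first claim. If $P$ has no atoms, the sample points are almost surely distinct. Fix $\ell$, and let $q_1$ be the indicator of a measurable set containing exactly those sample points with $-\sigma_i\ell(Z_i)>0$. Then
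$$\mathscr R_n(\mathcal G_{\mathcal V})\ge\mathbb E(-\sigma_1\ell(Z_1))_+=\tfrac12P|\ell|.$$
If all environments must have positive probability, replace each $q_k$ by $(1-\eta)q_k+\eta/K$ and let $\eta\downarrow0$. ∎

**Proof of Proposition 3.** A linear functional has the same infimum over $\mathcal L_0$ and $\bar{\mathcal L}_0$. Therefore
$$J_K(P)=\sup_{\ell\in\mathcal L^K}\sup_q\inf_{g\in\bar{\mathcal L}_0^K}P\sum_kq_k(g_k-\ell_k).$$
Sion's (1958) theorem permits exchanging a supremum over a compact convex set with an infimum over a convex set when the payoff is affine and continuous in each variable. The assignments form a closed, bounded, convex subset of $L_2(P)^K$, which is weakly compact. For fixed $\ell$, the payoff is affine and weakly continuous in $q$, and affine and supremum-norm continuous in $g$. After the exchange, the best assignment selects a maximizing index at each point. This proves (2).

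For any two probability measures $P,P'$, formula (2) gives
$$J_K(P')-J_K(P)\le\sup_{\phi\in\Phi_K}(P'-P)\phi.\tag{4}$$
Taking suprema over $K$ extends (4) to $K=\infty$. Apply (4) to $(P_n,P)$ in both orders, for $K$ and for $1$. Symmetrization yields
$$|\mathbb E\hat{\mathcal H}_K-\mathcal H_K|\le2\mathscr R_n(\Phi_K)+2\mathscr R_n(\Phi_1).$$
By (4), replacing one observation changes each of $J_K(P_n)$ and $J_1(P_n)$ by at most $2b/n$. McDiarmid's inequality gives
$$\Pr\big(|\hat{\mathcal H}_K-\mathbb E\hat{\mathcal H}_K|>t\big)\le2e^{-nt^2/(8b^2)},$$
and (3) follows. ∎

**Proof of Theorem 4.** Convex hulls and sign changes preserve $\mathscr R_n$, so $\mathscr R_n(\Phi_1)=\mathscr R_n(\mathcal L_0)+\mathscr R_n(\mathcal L)$. The identity $\max(u,v)=(u+v+|u-v|)/2$ and the contraction inequality give
$$\mathscr R_n(\{\max(h,h'):h\in\mathcal F,\ h'\in\mathcal F'\})\le\mathscr R_n(\mathcal F)+\mathscr R_n(\mathcal F').$$
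By induction, $\mathscr R_n(\Phi_K)\le K\mathscr R_n(\Phi_1)$. Substitute this in (3). ∎

## Appendix B. Proof of the Minimax Rate (Theorem 5)

### B.1 Upper bound

Haussler (1995) proved that a $[0,1]$-valued class of pseudo-dimension at most $d$ has, for every probability measure $Q$ and $0<\eta\le1$, an $L_1(Q)$ $\eta$-net of size at most $e(d+1)(2e/\eta)^d$. Rescale and take $\eta=u^2$. Then $\mathcal L$ and $\bar{\mathcal L}_0$ have $L_2(Q)$ nets of radius $2Bu$ and size at most $(C/u)^{2d}$.

Use these nets with $u/\sqrt K$ in place of $u$. Since
$$|\max_ka_k-\max_ka'_k|^2\le\sum_k|a_k-a'_k|^2,$$
the class $\Phi_K$ has an $L_2(Q)$ net of radius $4Bu$ and size at most $(C\sqrt K/u)^{4Kd}$. Dudley's entropy integral gives
$$\mathscr R_n(\Phi_K)\le\frac{CB}{\sqrt n}\int_0^1\sqrt{Kd\log(C\sqrt K/u)}\,du\le CB\sqrt{\frac{Kd\log K}n}.$$
Part 1 follows from (3), the inclusion $\Phi_1\subseteq\Phi_K$, and the fact that $\mathcal H_K$ and $\hat{\mathcal H}_K$ lie in $[0,2B]$.

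### B.2 Reduction to coverage

For $\beta>0$ and $j,y\in\{0,1\}$, let $p_j(y)=e^{\beta\mathbf 1[y=j]}/(1+e^\beta)$. Given a nonempty collection $\mathcal S$ of subsets of a finite set $\mathcal X$, let $\mathcal V(\mathcal S,\beta)$ consist of all $f$ with
$$f[x]=p_{\mathbf 1_S(x)}\ \text{ for some }S\in\mathcal S\cup\{\varnothing,\mathcal X\},\qquad f[\emptyset]\in\{p_0,p_1\}.$$
This is a predictive family. Its losses are
$$\log(1+e^{-\beta})+\beta\,\mathbf 1[\mathbf 1_S(x)\ne y],\tag{5}$$
and they lie in $[0,\log(1+e^\beta)]$. In this appendix we take $\beta=B/2$, so that $\log(1+e^\beta)\le B$ for $B\ge1$.

**Lemma 7.** Let $\mathcal X=\Lambda\sqcup\{*\}$, and let all members of $\mathcal S$ lie in $\Lambda$. For a probability measure $\nu$ on $\Lambda$, put
$$P_\nu=\tfrac12\delta_{(*,0)}+\tfrac12\,\nu\otimes\delta_1,\qquad \mathrm{cov}_K(\nu)=\max_{S_1,\dots,S_K\in\mathcal S}\nu(S_1\cup\dots\cup S_K).$$
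Then $\mathcal H_K(P_\nu)=\frac\beta2[\mathrm{cov}_K(\nu)-\mathrm{cov}_1(\nu)]$.

*Proof.* Let $\mu\le P_\nu$ have mass $w$ at $(*,0)$ and label-one part $\mu'$. By (5),
$$I(\mu)=\beta\Big(\min\{w,\mu'(\Lambda)\}-\mu'(\Lambda)+\max_{S\in\mathcal S}\mu'(S)\Big)_+\le\beta\max_{S\in\mathcal S}\mu'(S),$$
with equality when $w=\mu'(\Lambda)$. The label-one parts of the environments sum to $\nu/2$, so $J_K\le\frac\beta2\mathrm{cov}_K(\nu)$.

Conversely, take optimal sets $S_1,\dots,S_K$. Assign each covered point to an environment $k$ whose set $S_k$ contains it, and assign the other points of $\Lambda$ arbitrarily. Split the atom $(*,0)$ so that every environment has equal masses of the two labels. This attains the bound. The same argument applies to $J_1$. ∎

### B.3 The random code

Set
$$L=2^{12}K,\qquad s=\Big\lfloor\frac{(d-1)\log_2L}4\Big\rfloor,\qquad M=\lfloor2^s/K\rfloor,\qquad\Lambda=[s]\times[L].$$
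For $d\ge22$ we have
$$s\ge5\log_2L,\qquad \tfrac15d\log_2L\le s\le\tfrac14d\log_2L.$$
In particular, $s$ is of order $d\log K$.

A *word* is the graph of a function $[s]\to[L]$, so it is an $s$-element subset of $\Lambda$. Let $u$ be the uniform law on words, $U$ the uniform law on $\Lambda$, and $U_S$ the uniform law on a word $S$. For a tuple $\mathbf S=(S_1,\dots,S_K)$ of words and $0\le\varepsilon\le1/2$, define
$$\nu_{\mathbf S,\varepsilon}=(1-\varepsilon)U+\frac\varepsilon K\sum_{k=1}^KU_{S_k},\qquad P_{\mathbf S,\varepsilon}=P_{\nu_{\mathbf S,\varepsilon}}.$$
Call a tuple *disjoint* if its words are pairwise disjoint. Let $\pi_0$ be the uniform law on disjoint $K$-tuples.

**Lemma 8.** There are a collection $\mathcal S$ of at most $2^s$ words and a finite nonnegative measure $\pi_K$ on disjoint tuples in $\mathcal S^K$ with the following properties.

(a) The family $\mathcal V(\mathcal S,\beta)$ has pseudo-dimension at most $d$.

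(b) Whenever $\varepsilon\le1/2$ and $n\varepsilon^2\le2^{-16}Ks$,
$$\Big\|\sum_{\mathbf S}\big(\pi_K(\mathbf S)-\pi_0(\mathbf S)\big)P_{\mathbf S,\varepsilon}^{\otimes n}\Big\|_1\le\frac1{100}.$$

In particular, the total mass of $\pi_K$ is at least $0.99$.

*Proof.* Draw $K$ independent lists, each of $M$ independent words with law $u$. Let $\hat u_k$ be the empirical law of the $k$-th list, and let $\mathcal S$ be the set of all drawn words.

*Step 1: dimension.* The intersection size of two independent words has law $\mathrm{Bin}(s,1/L)$. The probability that some two draws share at least $d-1$ points is therefore at most
$$2^{2s}\cdot2^sL^{-(d-1)}\le2^{-s}.$$
Suppose this does not occur. If $\mathcal S\cup\{\varnothing,\mathcal X\}$ shattered $d+1$ points, two different $d$-element subsets would be traces of two different words sharing $d-1$ points. So its VC dimension is at most $d$. By (5), the pseudo-dimension of $\mathcal L$ is at most $d$. That of $\bar{\mathcal L}_0$ is at most $2$.

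*Step 2: a norm that does not depend on $n$.* The matrix $G(S,S')=|S\cap S'|$, indexed by all words, is a Gram matrix. By the Schur product theorem, $\Gamma(S,S')=e^{|S\cap S'|/10}$ is positive semidefinite. For a real vector $a$ indexed by words, put $\|a\|_\Gamma^2=a^{\mathsf T}\Gamma a$.

Fix all entries of a tuple except the $k$-th, and write $P_S$ for the law $P_{\mathbf S,\varepsilon}$ with $S_k=S$. We claim that, under the conditions of (b),
$$\Big\|\sum_Sa(S)P_S^{\otimes n}\Big\|_1\le\|a\|_\Gamma\quad\text{for every }a.\tag{6}$$

Let $\nu_\circ$ be obtained from $\nu_{\mathbf S,\varepsilon}$ by replacing $U_{S_k}$ with $U$. Then $\nu_\circ\ge U/2$. The likelihood ratios $dP_S/dP_{\nu_\circ}$ have inner products $1+\kappa(S,S')$ in $L_2(P_{\nu_\circ})$, where
$$\kappa(S,S')=\frac{\varepsilon^2}{2K^2}\sum_{x\in\Lambda}\frac{(U_S-U)(x)\,(U_{S'}-U)(x)}{\nu_\circ(x)} .$$
Replacing $\nu_\circ$ by $U/2$ increases this matrix in the positive semidefinite order. It gives the matrix with entries $\frac{\varepsilon^2}{K^2}\big(\frac Ls|S\cap S'|-1\big)$. Since the all-ones matrix is positive semidefinite,
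$$0\preceq\kappa\preceq\frac{\varepsilon^2L}{K^2s}\,G\preceq\frac G{10n}.$$
The Schur product theorem shows that entrywise powers, denoted by $\circ j$, preserve this order. Using $\binom nj\le n^j/j!$, we obtain
$$\sum_{j=0}^n\binom nj\kappa^{\circ j}\preceq\sum_{j\ge0}\frac{(G/10)^{\circ j}}{j!}=\Gamma.$$
The left side has entries $(1+\kappa(S,S'))^n$, so it is the Gram matrix of the $n$-sample likelihood ratios. The Cauchy–Schwarz inequality under $P_{\nu_\circ}^{\otimes n}$ proves (6).

*Step 3: replacing one word at a time.* Let $\rho_j$ be the probability that $j$ independent words are disjoint. Any disjoint $(K-1)$-tuple is avoided by a random word with probability
$$\tau=\rho_K/\rho_{K-1}=\big(1-(K-1)/L\big)^s\ge e^{-s/10}.$$
For $0\le k\le K$, define the nonnegative measure
$$\pi_k(\mathbf S)=\frac{\mathbf 1[\mathbf S\text{ disjoint}]}{\rho_K}\prod_{i\le k}\hat u_i(S_i)\prod_{i>k}u(S_i).$$
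This agrees with the earlier definition of $\pi_0$, and $\pi_K$ is supported on disjoint tuples in $\mathcal S^K$.

Write $\mathbf R=(S_i)_{i\ne k}$. For disjoint $\mathbf R$, put
$$w_k(\mathbf R)=\prod_{i<k}\hat u_i(S_i)\prod_{i>k}u(S_i),\qquad a_{k,\mathbf R}(S)=(\hat u_k-u)(S)\,\mathbf 1[S\text{ avoids }\mathbf R].$$
Then $(\pi_k-\pi_{k-1})(\mathbf S)=\rho_K^{-1}w_k(\mathbf R)\,a_{k,\mathbf R}(S_k)$, and this difference is zero when $\mathbf R$ is not disjoint. By telescoping and (6), the norm in (b) is at most
$$\Delta=\frac1{\rho_K}\sum_{k=1}^K\ \sum_{\mathbf R\text{ disjoint}}w_k(\mathbf R)\,\|a_{k,\mathbf R}\|_\Gamma .$$
The random variable $\Delta$ depends on the lists but not on $n$ or $\varepsilon$.

The vector $a_{k,\mathbf R}$ is the centered average of $M$ independent copies of $\mathbf 1[S\text{ avoids }\mathbf R]\,e_S$, where $S\sim u$ and $e_S$ is a coordinate vector. Since $\|e_S\|_\Gamma^2=e^{s/10}$,
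$$\mathbb E\|a_{k,\mathbf R}\|_\Gamma^2\le\tau e^{s/10}/M.$$
This vector depends only on the $k$-th list, so it is independent of $w_k(\mathbf R)$. Also, $\sum_{\mathbf R\text{ disjoint}}\mathbb Ew_k(\mathbf R)=\rho_{K-1}$. Using $M\ge2^s/(2K)$ and $s\ge5\log_2L$, we get
$$\mathbb E\Delta\le\frac K\tau\sqrt{\frac{\tau e^{s/10}}M}\le\frac{Ke^{s/10}}{\sqrt M}\le\sqrt2\,K^{3/2}2^{-s/3}\le2^{-19}.$$
By Markov's inequality and Step 1, some choice of lists satisfies both (a) and $\Delta\le1/100$. ∎

### B.4 Lower bounds

Fix $\mathcal S$ and $\pi_K$ from Lemma 8, and use the family $\mathcal V(\mathcal S,\beta)$.

*Separation of the values.* For disjoint $\mathbf S$ and any word $S$,
$$\nu_{\mathbf S,\varepsilon}(S)=\frac{1-\varepsilon}L+\frac{\varepsilon\,|S\cap\bigcup_kS_k|}{Ks}\le\frac{1-\varepsilon}L+\frac\varepsilon K\le\frac1K.\tag{7}$$
If $\mathbf S\in\mathcal S^K$ is disjoint, each $S_k$ attains the first upper bound in (7). Thus $\mathrm{cov}_K=K\,\mathrm{cov}_1$, and Lemma 7 gives
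$$\mathcal H_K(P_{\mathbf S,\varepsilon})=v(\varepsilon):=\frac\beta2(K-1)\Big(\frac{1-\varepsilon}L+\frac\varepsilon K\Big).\tag{8}$$

Under $\pi_0$, the set $\bigcup_kS_k$ consists of independent uniform $K$-subsets of the $s$ rows of $\Lambda$. Its intersection size with a fixed word has law $\mathrm{Bin}(s,2^{-12})$. This size is at least $s/4$ with probability at most $2^s2^{-3s}$. Hence, outside an event of $\pi_0$-probability at most $2^{-s}$, every word of $\mathcal S$ meets the union in fewer than $s/4$ points. For such tuples, (7) and $\mathrm{cov}_K\le K\,\mathrm{cov}_1$ give
$$\mathcal H_K(P_{\mathbf S,\varepsilon})\le\frac\beta2(K-1)\Big(\frac{1-\varepsilon}L+\frac\varepsilon{4K}\Big)\le v(\varepsilon)-\frac{3\beta\varepsilon}{16}.\tag{9}$$

*The term $Kd\log K$.* Take $\varepsilon=2^{-8}\min\{1,\sqrt{Ks/n}\}$. We claim that for every estimator $T$ there is a disjoint $\mathbf S$ with
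$$P_{\mathbf S,\varepsilon}^{\otimes n}\big(|T-\mathcal H_K(P_{\mathbf S,\varepsilon})|>\beta\varepsilon/16\big)>1/4.\tag{10}$$
Suppose not, and consider the event $\{T\ge v(\varepsilon)-\beta\varepsilon/16\}$. By (8), its mass under the $\pi_K$-mixture is at least $0.99\cdot\frac34$. By (9), its mass under the $\pi_0$-mixture is at most $\frac14+2^{-s}$. This contradicts Lemma 8(b).

*The confidence term.* Fix a tuple $\mathbf S$ in the support of $\pi_K$, and let $t=\frac14\min\{1,\sqrt{\log(1/\delta)/n}\}$. By (8), $v(1/2)-v(1/2-t)\ge\beta t/5$. The law $P_{\mathbf S,\varepsilon}$ is the image of a $\mathrm{Bernoulli}(\varepsilon)$ law under a fixed Markov kernel. Therefore
$$\mathrm{KL}(P_{\mathbf S,1/2-t}\,\|\,P_{\mathbf S,1/2})\le4t^2.$$
The Bretagnolle–Huber inequality states that the two error probabilities of any test between $Q$ and $Q'$ sum to at least $\frac12e^{-\mathrm{KL}(Q\|Q')}$. So, under one of these two laws, $T$ errs by more than $\beta t/11$ with probability at least
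$$\tfrac14e^{-4nt^2}\ge\tfrac14\delta^{1/4}>\delta.$$
Since $\max\{\beta\varepsilon/16,\ \beta t/11\}\ge cr_{n,\delta}$, this and (10) prove Part 2.

*The Rademacher complexity.* The hypotheses of Part 3 give $s\ge K$ and $n\ge Ks$. Let $P$ be the law in (10). On its support, the error indicator in (5) equals $y-\mathbf 1_S(x)$ for $S\in\mathcal S\cup\{\varnothing\}$, and $y+(1-2y)$ for $S=\mathcal X$. Subtracting a common function does not change $\mathscr R_n$, so
$$\frac n\beta\mathscr R_n(\mathcal L)\le\mathbb E\max_{S\in\mathcal S\cup\{\varnothing\}}\sum_i\sigma_i\mathbf 1_S(X_i)+\sqrt n.$$
By (7), $P(X\in S)\le1/(2K)$. For $0<\lambda\le1$, the inequality $\cosh\lambda-1\le\lambda^2$ gives
$$\mathbb E\exp\Big(\lambda\sum_i\sigma_i\mathbf 1_S(X_i)\Big)\le e^{n\lambda^2/(2K)}.$$
There are at most $2^s+1\le e^s$ sets, so the expected maximum is at most $s/\lambda+n\lambda/(2K)$. Taking $\lambda=\sqrt{Ks/n}$ and using $s\ge K$ gives
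$$K\mathscr R_n(\mathcal L)\le3\beta\sqrt{Ks/n}.$$
The error threshold in (10) equals $2^{-12}\beta\sqrt{Ks/n}$. This proves Part 3. ∎

## Appendix C. Proof of Theorem 6

### C.1 Upper bound

Regularity at scale $A$ places $\mathcal L$, and hence $\bar{\mathcal L}_0$, in a ball of radius $A$. Thus $b\le2A$ in (3), and it remains to bound $\mathscr R_n(\Phi_K)$.

For $j\ge0$, put $\varepsilon_j=A2^{-j}$ and $K_j=\min\{K,2^{jp}\}$. Fix an $\varepsilon_j$-net $\mathcal N_j\subseteq\mathcal L$ of size at most $2^{jp}$. Given $\phi=\max_k(g_k-\ell_k)\in\Phi_K$ and a label $y$, define
$$\psi_y(h)=\max_k\big(g_k(y)-\|h-\ell_k\|_\infty\big),\qquad h\in\mathcal L.$$
This function is $1$-Lipschitz in $h$, and $\psi_y(h)-h(x,y)\le\phi(x,y)$ for all $x$.

Choose a nearest point of $\mathcal N_j$ to each $\ell_k$, and let $F_j$ be the set of chosen points. Then $|F_j|\le K_j$. The *record at level $j$* consists of $F_j$ and the integers $\lfloor\psi_y(h)/\varepsilon_j\rfloor$ for $h\in F_j$ and $y\in\mathcal Y$. It determines the function
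$$\phi_j(x,y)=\max_{h\in F_j}\big(\varepsilon_j\lfloor\psi_y(h)/\varepsilon_j\rfloor-h(x,y)\big).$$
We have $\phi_j\le\phi$. Using the net point chosen for a maximizing $\ell_k$ shows that $\phi_j\ge\phi-3\varepsilon_j$.

We now count records. There are at most $(e2^{jp}/K_j)^{K_j}$ choices of $F_j$. For $j\ge1$, each $h\in F_j$ lies within $3\varepsilon_j$ of a member of $F_{j-1}$. Given $F_j$ and the preceding record, $\psi_y(h)$ therefore lies in a known interval of length $8\varepsilon_j$. At level $0$ it lies in a fixed interval of length $3A$. So each integer has at most nine possible values.

Given the earlier records, the logarithm of the number of records at level $j$ is thus at most
$$K_j\big(m\log9+1+\log(2^{jp}/K_j)\big)\le4mp\,2^jK_j^{1-1/p}.$$
Here we used $1+\log t\le pt^{1/p}$ for $t\ge1$. Since $K_j$ is nondecreasing, the logarithm of the number of sequences of records up to level $j$ is at most $8mp\,2^jK_j^{1-1/p}$.

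Put $\phi_{-1}=0$. Then $\|\phi_j-\phi_{j-1}\|_\infty\le6\varepsilon_j$ for all $j\ge0$. Massart's lemma states that a class of at most $e^H$ functions bounded by $a$ has Rademacher complexity at most $a\sqrt{2H/n}$. Applying it to the increments gives, for every $J\ge0$,
$$\mathscr R_n(\Phi_K)\le3A2^{-J}+24A\sqrt{\frac{mp}n}\sum_{j=0}^J\min\big\{2^{j(p/2-1)},\ 2^{-j/2}K^{(1-1/p)/2}\big\}.$$
As $p>2$, the summands increase geometrically until $2^j$ reaches $K^{1/p}$ and decrease geometrically afterwards.

If $K\le n$, let $J\to\infty$. The sum is then at most $C_pK^{1/2-1/p}$. If $K>n$, take $J=\lceil p^{-1}\log_2n\rceil$ and use the first entry of the minimum. The sum is then at most $C_pn^{1/2-1/p}$, and $2^{-J}\le n^{-1/p}$. In both cases, (3) gives the claim.

Now let $\mathcal Y$ be arbitrary and let $\Phi_1$ be $(A,p)$-regular. Since $0\in\Phi_1$, again $b\le2A$. Take the nets in $\Phi_1$, let $F_j$ consist of nearest points to the functions $g_k-\ell_k$, and set $\phi_j=\max_{h\in F_j}h$. Then $\|\phi-\phi_j\|_\infty\le\varepsilon_j$, and the record is $F_j$ alone. The same calculation applies with $m=1$.

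### C.2 Lower bound

Let $\mathcal X=[N]\times\{0,1\}$ and $\beta=A(N+2)^{-1/p}$. Use the family $\mathcal V(\mathcal S,\beta)$ of Appendix B.2, where $\mathcal S$ consists of the sets
$$S_j=\{(j,1)\}\cup\{(i,0):i\ne j\},\qquad j\in[N].$$
Its $N+2$ losses are bounded by $A+1$ and lie within $\beta$ of each other. One function is an $\varepsilon$-net for $\varepsilon\ge\beta$, and $N+2\le(A/\varepsilon)^p$ for $\varepsilon<\beta$. So $\mathcal L$ is $(A,p)$-regular.

For $\theta\in[-1,1]^N$, define $P_\theta$ as follows. Draw $i$ uniformly from $[N]$, draw $Y\sim\mathrm{Bernoulli}((1+\theta_i)/2)$, and set $X=(i,Y)$. The classifier $\mathbf 1_{S_j}$ is correct exactly when $i=j$. For a measure $\mu\le P_\theta$ with masses $\mu_{iy}$, it follows that
$$I(\mu)=\beta\max_j\Big(\min_y\sum_i\mu_{iy}-\sum_{i\ne j}(\mu_{i0}+\mu_{i1})\Big)_+\le\beta\sum_j\min_y\mu_{jy}.$$
The right side is superadditive in $\mu$, and equality holds when $\mu$ is supported on one index. Since $K\ge N$, the partition by $i$ is therefore optimal. Also $J_1(P_\theta)=0$, because each $S_j$ has error $1-1/N\ge1/2$. Hence
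$$\mathcal H_K(P_\theta)=\frac\beta2\Big(1-\frac1N\sum_{i=1}^N|\theta_i|\Big).\tag{11}$$

We use Lemma 1 of Cai and Low (2011), together with Bernstein's theorem on polynomial approximation of $|t|$ quoted there. They provide a constant $c_0>0$ with the following property. For every even $r\ge2$, there are probability measures $\lambda_0,\lambda_1$ on $[-1,1]$ with the same first $r$ moments and
$$\int|t|\,d\lambda_1-\int|t|\,d\lambda_0\ge c_0/r.$$
Let $r$ be the least even integer with $2^r\ge200N$, and let $\gamma=\frac12\sqrt{N/n}\le\frac12$. Under prior $a\in\{0,1\}$, draw the variables $\theta_i/\gamma$ independently from $\lambda_a$.

Condition on the sampled indices, whose law does not depend on the prior. Let $n_i$ be the number equal to $i$. The groups of labels are then independent. Write the labels of group $i$ as signs $w_1,\dots,w_{n_i}$. Their density relative to the uniform law is
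$$\sum_{D\subseteq[n_i]}\mathbb E\big[\theta_i^{|D|}\big]\prod_{l\in D}w_l.$$
The coefficients under the two priors agree for $|D|\le r$, and otherwise differ by at most $2\gamma^{|D|}$. By Parseval's identity, the $L_1$ distance for this group is at most $2\big(\sum_{t>r}\binom{n_i}t\gamma^{2t}\big)^{1/2}$.

Sum over the groups and average over the indices. Jensen's inequality and $\mathbb E\binom{n_i}t\le(n/N)^t$ bound the $L_1$ distance between the two sample mixtures by
$$2N\Big(\sum_{t>r}4^{-t}\Big)^{1/2}\le2N2^{-r}\le\frac1{100}.$$

The two prior means of $N^{-1}\sum_i|\theta_i|$ differ by at least $c_0\gamma/r$, and each variance is at most $\gamma^2/N$. For $N\ge C$, Chebyshev's inequality places this average within $c_0\gamma/(8r)$ of its mean with probability at least $0.99$ under each prior. By (11), the corresponding ranges of $\mathcal H_K$ are separated by at least $3c_0\beta\gamma/(8r)$.

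Suppose an estimator had error at most $c_0\beta\gamma/(8r)$ with probability at least $3/4$ under every $P_\theta$. Thresholding it midway between the two ranges would give an event of probability at least $0.74$ under one mixture and at most $0.26$ under the other. This contradicts the $L_1$ bound. Finally,
$$\frac{c_0\beta\gamma}{8r}\ge\frac{cA}{\log N}\,\frac{N^{1/2-1/p}}{\sqrt n},$$
which completes the proof. ∎
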